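\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp Asymptotics for the In-Order Delivery Delay of Generation-Based Transport Layer Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transport layer coding shortens head-of-line blocking by sending redundancy before a loss is reported. Cloud, Leith and M\'edard gave lower bounds on the first two moments of the in-order delay of a generation-based scheme. They assumed that retransmissions take no time to send and that only one round trip of earlier data can block a packet. We analyze the scheme without these assumptions, over any finite field, for independent erasures, an infinite source and reliable feedback. We first give an upper bound that holds for all parameters. We then let the bandwidth-delay product $d$ grow with the erasure probability $\epsilon$ fixed. If a generation is first sent as $n\le d/\mathrm{polylog}\,d$ packets, every fixed moment of the delay equals an explicit expression up to a relative error $O(\sqrt{n/d}\,\mathrm{polylog}\,d)$. For any fixed redundancy above $1/(1-\epsilon)$, we determine the best generation size and the minimum mean delay to within additive constants. Both are logarithmic in $d$. At that size, the earlier bound understates the delay beyond propagation by at least a factor tending to $(1+\epsilon)/(1-\epsilon)$.
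\end{abstract}

\section{Introduction}

Applications such as streaming video need their data complete and in order. When a reliable transport protocol loses a packet, everything behind that packet waits for the repair. With selective repeat ARQ (SR-ARQ), the wait is at least a round-trip time ($RTT$). On a lossy path with a large bandwidth-delay product ($BDP$), almost every packet waits for some repair.

Cloud, Leith and M\'edard \cite{clm,clm2} studied a coded form of SR-ARQ that addresses this problem. Data are divided into generations of $k$ packets. Each generation is followed by coded packets, and more are sent if feedback shows that it could not be decoded. Their main result, \cite[Theorem 4]{clm}, is a lower bound on the mean in-order delay. It is derived in a simplified model, it has no matching upper bound, and the best $k$ is found from it numerically.

This paper answers two questions about the scheme. What is its delay when retransmissions compete with new data for the channel? Which generation size minimizes that delay? Throughout, erasures are independent with a fixed probability $\epsilon$, the source always has data, and feedback is reliable with a fixed delay.

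Let $d$ be the $BDP$ in packets, and let $W$ be the number of slots by which a packet's delay exceeds its transmission and propagation time. Suppose a generation is first sent as $n$ packets, needs $T$ retransmission rounds, and uses $\mu$ packets on average. We show that, for fixed $m$ and $M$ and for large $d$,
\begin{equation}\label{eq:intro}
\E[W^m]=\E[U^m]+(1+O(\zeta))\,\E[H^m]+O(d^{-M})
\end{equation}
whenever $\zeta=\sqrt{n/d}\,(\ln d)^{m+3}\le1$. Here $U$ is an explicit decoding delay within one generation, and the blocking delay $H$ has the distribution
\begin{equation}\label{eq:H}
\Pr\{H\le x\}=\prod_{s\ge1}\Pr\{dT\le x+s\mu\},\qquad x\ge0.
\end{equation}
The error is uniform in the generation size, the redundancy and the field size (Theorem \ref{thm:mom}). We also approximate the whole distribution of $W$ (Theorem \ref{thm:law}) and bound $W$ from above for all parameters (Theorem \ref{thm:upper}).

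For a fixed redundancy $R>1/(1-\epsilon)$ and a field larger than an explicit threshold, the best generation size is then
\[
k^*=\frac{2\ln d-\frac32\ln\ln d}{I}+O(1),
\]
where $I$ is an explicit exponent, and the minimum of $\E[W]$ is $\frac{1+\epsilon}{2(1-\epsilon)}k^*+O(1)$. Theorem \ref{thm:opt} gives the corresponding statement for every field and every moment. One consequence is that $k^*$ leaves a standard deviation of order $\sqrt d$ slots, while a generation about $50\%$ larger reduces it to $O(\ln d)$.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} specifies the protocol. Section \ref{sec:prelim} controls the timing of generations and retransmissions. Sections \ref{sec:law} and \ref{sec:mom} treat the distribution and the moments of the delay. Section \ref{sec:window} applies them to the choice of generation size, and Section \ref{sec:concl} concludes.

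\section{Related Work}\label{sec:related}

The resequencing delay of uncoded protocols is well understood. Rosberg and Shacham \cite{rs} analyzed SR-ARQ, Rossi et al.\ \cite{rbz} treated Markov channels, and Xia and Tse \cite{xt} considered reordering by independent random delays. In SR-ARQ, a retransmission takes the place of the lost packet exactly one round trip later. Coded retransmissions vary in length and can collide, so this structure is lost.

Other work replaces generations by a sliding coding window. Joshi et al.\ \cite{jkw} studied trade-offs under block-wise feedback. Karzand et al.\ \cite{klcm} analyzed a streaming code without feedback, and Garrido et al.\ \cite{gla} and Cohen et al.\ \cite{cmbm} adapted such codes to delayed feedback. At a fixed rate below capacity, the code of \cite{klcm} has a mean waiting time that does not grow with $d$. Our optimality statements concern only the generation-based scheme. For block schemes, Malak et al.\ \cite{mmy} derived delay generating functions for coded ARQ with very small blocks, and Chatzigeorgiou and Tassi \cite{ct} computed the decoding delay of a single generation over a finite field.

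The closest works are \cite{clm,clm2} and that of Ghaderi and Towsley \cite{gt}. From \cite{clm} we take the protocol, the Markov chain of missing degrees of freedom, and the view of blocking as a maximum over earlier generations. The protocol in \cite{gt} is related but sends no redundancy in advance. Its buffer occupancy is shown there to be $\Theta(d\log d)$ for blocks of constant size and $\Theta(d)$ for blocks of size $\Theta(d)$. We know of no earlier tight analysis of the scheme of \cite{clm}, or of its optimal generation size. Among our tools, Lemma \ref{lem:queue} is a backlog argument in the manner of Cruz \cite{cruz}, and Lemma \ref{lem:inv} uses the classical Enestr\"om--Kakeya device. The two regimes in Lemma \ref{lem:tail} reflect the critical rate of random coding \cite{gallager}.

\section{Coding Algorithm and System Model}\label{sec:model}

One packet is sent in each slot of length $t_s$. The propagation delay is $t_p$, and $d=RTT/t_s=1+2t_p/t_s$ is an integer. The sender can therefore use the outcome of slot $t$ from slot $t+d$ on. Packets are erased independently with probability $\epsilon\in(0,1)$, and we write $p=1-\epsilon$.

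Generations contain $k$ source packets and are numbered $1,2,\dots$. A coded packet combines the packets of one generation with independent uniform coefficients in $\mathbb F_q$. The \emph{deficit} of a generation is the number of degrees of freedom that the receiver lacks. A received coded packet lowers a deficit $l\ge1$ with probability $1-q^{-l}$. We allow $q=\infty$, which is the ideal code analyzed in \cite{clm}.

The redundancy is set by a \emph{profile} of integers
\[
1\le n_1<n_2<\dots<n_k=n .
\]
The rule $n_l=Rl$ of \cite{clm}, with $R\ge1$ and rounded up or rounded down, is an example. The sender follows three rules.
\begin{enumerate}
\item The first \emph{burst} of a generation consists of its $k$ source packets followed by $n-k$ coded packets.
\item If a burst ends in slot $t$ and leaves a deficit $l\ge1$, a burst of $n_l$ coded packets joins a retransmission queue at the start of slot $t+d$.
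\item This queue is served first-in, first-out, and it interrupts first bursts. When it is empty, the sender continues the current first burst or starts the next generation. Every burst is sent in full.
\end{enumerate}
As in \cite{clm}, the receiver holds all packets from the first loss in a generation onward until that generation is decoded. Delivery is in order.

We follow packet $i$ of generation $j$, with $i$ uniform on $\{1,\dots,k\}$. Let $\sigma$ be the slot in which it is first sent, and let $\chi$ indicate that one of the first $i$ packets of its generation is erased. Let $\tau_h$ be the slot carrying the packet that completes generation $h$. The in-order delay is $D=t_p+t_s+t_sW$, where
\begin{equation}\label{eq:W}
W=\max\Big\{\chi(\tau_j-\sigma),\ \max_{h<j}\,(\tau_h-\sigma)^+\Big\}.
\end{equation}
Retransmissions occupy the channel in this model, and any earlier generation can block delivery. Our asymptotic results hold uniformly over $j>d^2$, so they also hold for long-run averages.

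\section{Preliminaries}\label{sec:prelim}

The fate of a packet does not depend on the slot that carries it. We may therefore draw the erasures and coefficients of each generation in advance, independently for different generations. For generation $h$, let $T_h$ be the number of retransmission bursts. Let $B_{h,r}$ be the length of its burst $r$, so that $B_{h,0}=n$ and $B_{h,r}=0$ for $r>T_h$. For $h\le0$, let $T_h$ be further independent copies. Dropping the index $h$, define
\[
\mu_r=\E[B_r],\qquad \mu=\sum_{r\ge0}\mu_r,\qquad P_f=\Pr\{T\ge1\},\qquad \Lambda=\frac{dP_f}{n}.
\]
These quantities are computed from the Markov chain of deficits on $\{0,\dots,k\}$. For $q=\infty$, $T+1$ is the variable $Y$ of \cite{clm}.

Let $V$ be the number of packets of generation $j$ sent up to and including the one that completes it, and put
\[
U=\chi\,(V-i).
\]
If $L\sim\mathrm{Bin}(k,\epsilon)$ source packets are lost, then $V-k$ is a sum of independent geometric variables with success probabilities $p(1-q^{-l})$, $1\le l\le L$. Given $\chi=0$ and $i$, the variable $V-i$ is distributed as $V$ for a generation of size $k-i$. Hence
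\begin{equation}\label{eq:EU}
\E[U]=v_k-\frac{k+1}{2}-\frac1k\sum_{i=1}^kp^iv_{k-i},
\qquad
v_k=\E[V]=k+\sum_{l=1}^k\frac{\Pr\{\mathrm{Bin}(k,\epsilon)\ge l\}}{p(1-q^{-l})}.
\end{equation}

Until Section \ref{sec:window}, the constants $c,C,d_0$ and those in $O(\cdot)$ depend only on $\epsilon$ and on the exponents $m,M$, unless stated otherwise. Set $\lambda=(1+\epsilon)/2$ and $d'=d+2n-2$.

\begin{lem}\label{lem:burst}
We have $B_{r+1}\le B_r$ and $\mu_{r+1}\le\lambda\mu_r$. Consequently $n\le\mu\le n/(1-\lambda)$ and $\Pr\{T\ge r\}\le n\lambda^r$.
\end{lem}
\begin{IEEEproof}
While the deficit is positive, each packet lowers it with conditional probability at least $p/2=1-\lambda$. We can thus mark packets independently with probability $1-\lambda$ so that every marked packet lowers a positive deficit. Suppose a burst takes the deficit from $l$ to $l'\ge1$. It has at most $l-l'$ marked packets, and $n_{l'}\le n_l-(l-l')$ because the profile is strictly increasing. So the next burst is no longer than the number of unmarked packets in this one. This is also true if $l'=0$, and the first two claims follow. Finally, $\Pr\{T\ge r\}=\Pr\{B_r\ge1\}\le\mu_r$.
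\end{IEEEproof}

Retransmissions can collide, but the next lemma bounds the resulting wait on every sample path. Let $F_h$ be the slot in which the first burst of generation $h$ ends, with $F_0=0$. Note that $F_h-F_{h-1}\ge n$ and $F_{j-1}<\sigma\le F_j$.

\begin{lem}\label{lem:queue}
For $1\le r\le T_h$, burst $r$ of generation $h$ is sent within the slots $[F_h+rd,\ F_h+rd']$.
\end{lem}
\begin{IEEEproof}
The lower limit follows from rule 2. For the upper limit, it suffices to show that a burst joining the queue in slot $a$ ends in a slot $f\le a+2n-2$.

Let $s\le a$ be the last slot at whose start no packet queued before $s$ is still waiting. The slots of $[s,f]$ carry exactly the bursts queued during $[s,a]$. By Lemma \ref{lem:burst}, each of these is no longer than the previous burst of its generation, which ended in $[s-d,a-d]$. At most two of those previous bursts began before $s-d$, since at most one first burst and one retransmission are partly sent at any time. Their total length is therefore at most $(a-s+1)+2(n-1)$. This bounds $f-s+1$ and proves the claim.
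\end{IEEEproof}

\begin{lem}\label{lem:inv}
The coefficients of the power series $\sum_r\gamma_rz^r=1/\sum_r\mu_rz^r$ satisfy $|\gamma_r|\le\lambda^r/n$ and $\sum_r\gamma_r=1/\mu$.
\end{lem}
\begin{IEEEproof}
The sequence $\alpha_r=\mu_r/(n\lambda^r)$ is nonincreasing and starts at $1$. Hence
\[
(1-z)\sum_{r\ge0}\alpha_rz^r=1-\sum_{r\ge1}f_rz^r,\qquad f_r\ge0,\quad\sum_rf_r\le1 .
\]
The reciprocal of the right side has coefficients $w_0=1$ and $w_r=\sum_{s=1}^rf_sw_{r-s}$, which lie in $[0,1]$ by induction. With $w_{-1}=0$, we get $\gamma_r=\lambda^r(w_r-w_{r-1})/n$. Both series in the statement converge absolutely at $z=1$, which gives the sum.
\end{IEEEproof}

We can now show that generations are almost evenly spaced, although their timing depends on all earlier losses. For a constant $K$, put
\[
\ell=\lceil K\ln d\rceil,\qquad J=d^2,\qquad s_0=\lceil3d\ell/n\rceil,\qquad\Delta=\sqrt{nd}\,\ln^3d .
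\]
For $j>J$, let $\mathcal G$ be the event that both of the following hold.
\begin{itemize}
\item[(G1)] $T_{j-s}\le\ell$ for $0\le s<J$, and $T_{j-s}\le s/(6d)$ for $s\ge J$.
\item[(G2)] $\big|\sum_{h_1<h\le h_2}(B_{h,r}-\mu_r)\big|\le n\sqrt{(h_2-h_1)\ell}$ for $0\le r\le\ell$ and $j-J\le h_1<h_2\le j$.
\end{itemize}

\begin{lem}\label{lem:space}
For every $M>0$ there are $K$ and $d_0$ such that, if $d\ge d_0$, $n\le d$ and $j>d^2$, then $\Pr\{\mathcal G\}\ge1-d^{-M}$. On $\mathcal G$,
\[
|F_j-F_{j-s}-s\mu|\le C\Delta\qquad\text{for }1\le s\le s_0 .
\]
\end{lem}
\begin{IEEEproof}
By Hoeffding's inequality \cite{hoeffding}, a sum of $N$ independent variables in $[0,n]$ is more than $n\sqrt{N\ell}$ from its mean with probability at most $2e^{-2\ell}$. Together with Lemma \ref{lem:burst}, this gives
\[
\Pr\{\mathcal G^c\}\le Jn\lambda^\ell+\sum_{s\ge J}n\lambda^{s/(6d)}+2(\ell+1)J^2e^{-2\ell}.
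\]
Choose $K$ and $d_0$ so that this is at most $d^{-M}$ and $\lambda^\ell\le d^{-2}$. From now on assume $\mathcal G$, and define
\[
A(t)=\#\{h\ge1:F_h\le t\},\qquad\Phi(t)=\sum_{r\ge0}\mu_rA(t-rd).
\]
Over any $u$ slots, $A$ increases by at most $u/n+1$.

\emph{Counting slots.} Let $F_j-J/2\le x<y\le F_j$ and $u=y-x$. Since $d'\le3d$, Lemma \ref{lem:queue} and (G1) show that a generation $j-s$ with $s\ge J$ sends nothing after slot $F_{j-s}+s/2\le F_j-J/2$. The sender is never idle, so every slot of $(x,y]$ carries a packet from a burst numbered $r\le\ell$.

By any slot $t$, the number of packets sent in bursts numbered $r$ differs from $\sum_{h\le A(t-rd)}B_{h,r}$ by at most $(2r+1)n$. For $r=0$ the difference is one partly sent burst. For $r\ge1$, Lemma \ref{lem:queue} shows that it comes only from generations with $t-rd'<F_h\le t-rd$, and there are at most $2r$ of these. Therefore
\[
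u=\sum_{r=0}^{\ell}\ \sum_{A(x-rd)<h\le A(y-rd)}B_{h,r}+O(n\ell^2).
\]
We have $x-\ell d\ge F_j-J\ge F_{j-J}$, so (G2) applies to each inner sum. The terms of $\Phi(y)-\Phi(x)$ with $r>\ell$ total $O(\lambda^\ell(u+n))=O(1)$. Hence
\begin{equation}\label{eq:Phi}
\Phi(y)-\Phi(x)=u+O(\xi(u)),\qquad\xi(u)=\ell^{3/2}\sqrt{nu}+n\ell^2 .
\end{equation}

\emph{Inverting.} Both $A$ and $\Phi$ vanish for $t\le0$, so $A(t)=\sum_r\gamma_r\Phi(t-rd)$. Subtract this identity at $t=F_j-u$ from the one at $t=F_j$, where $1\le u\le J/4$. For $r\le\ell$, the increment of $\Phi$ is given by \eqref{eq:Phi}. For $r>\ell$, it is at most $\mu(u/n+1)=O(d^2)$. Lemmas \ref{lem:burst} and \ref{lem:inv} now give
\begin{equation}\label{eq:count}
\big|\mu\,\big(j-A(F_j-u)\big)-u\big|\le C\xi(u).
\end{equation}

For $u=\lfloor J/4\rfloor$ we have $\xi(u)=o(J)$ and $s_0\mu=o(J)$, so \eqref{eq:count} implies $F_j-F_{j-s_0}\le J/4$. For $s\le s_0$ we may thus take $u=F_j-F_{j-s}$, which gives $|s\mu-u|\le C\xi(u)$. Since $C\xi(u)\le u/2+O(n\ell^3)$, it follows that $u=O(s\mu+n\ell^3)=O(d\ell^3)$. Then $\xi(u)=O(\Delta)$.
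\end{IEEEproof}

\section{In-Order Delivery Delay Distribution}\label{sec:law}

\subsection{Instantaneous Retransmissions}

We begin with the model of \cite{clm}, in which retransmissions use no slots and each extra round adds $2t_p$. We do not limit the number of blocking generations. Here $\sigma=(j-1)n+i$ and
\[
\tau_h=(h-1)n+\min\{V_h,n\}+(d-1)T_h,
\]
where $V_h$ is the analogue of $V$ for generation $h$. For $h=j-1-s$, this gives $(\tau_h-\sigma)^+=((d-1)T_h-sn-i)^+$. Given $i$, the terms of \eqref{eq:W} are independent, so the distribution can be written down exactly.

\begin{prop}\label{prop:ideal}
With instantaneous retransmissions, for all $x\ge0$,
\[
\Pr\{W\le x\mid i\}=\Pr\big\{\chi\big(\min\{V,n\}-i+(d-1)T_j\big)\le x\ \big|\ i\big\}\prod_{s=0}^{j-2}\Pr\{(d-1)T\le x+i+sn\}.
\]
\end{prop}

The rest of the paper concerns the protocol of Section \ref{sec:model}, where the terms of \eqref{eq:W} are dependent.

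\subsection{Bounds for All Parameters}

Define $H^+=\max_{s\ge0}(d'T_{j-1-s}-sn)^+$. By Lemma \ref{lem:queue}, the generations before $j$ send nothing after slot $F_{j-1}+H^+<\sigma+H^+$. From then on, the first burst of generation $j$ is not interrupted. Its $x$th packet, for $i\le x\le n$, is therefore sent by slot $\sigma+H^++x-i$. Retransmissions add at most $d'T_j$ further slots.

In the other direction, $\tau_j-\sigma\ge V-i$ always. Finally,
\[
\E[H^+]\le\sum_{s\ge0}\E[(d'T-sn)^+]\le d'\E[T]+\frac{d'^2\,\E[T^2]}{2n}.
\]
Substituting in \eqref{eq:W} proves the next result.

\begin{thm}\label{thm:upper}
For every $k$, profile, $q$, $d$ and $j$,
\[
U\le W\le H^++\chi\big(\min\{V,n\}-i+d'T_j\big).
\]
In particular, with $\E[U]$ given by \eqref{eq:EU},
\begin{equation}\label{eq:upper}
\E[U]\le\E[W]\le\E[U]+2d'\E[T]+\frac{d'^2\,\E[T^2]}{2n}.
\end{equation}
\end{thm}

\subsection{Large Bandwidth-Delay Product}\label{sec:cases}

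Assume the hypotheses of Lemma \ref{lem:space} and the event $\mathcal G$. Define
\[
H=\max_{s\ge1}\,(dT_{j-s}-s\mu)^+,\qquad X=\max\{\chi dT_j,\ H\}.
\]
The variable $H$ has the distribution \eqref{eq:H} and is independent of $\chi T_j$.

For $s>s_0$, (G1) gives $3dT_{j-s}\le(s-1)n$. Such a generation sends nothing after $F_{j-1}$, by Lemma \ref{lem:queue}, and it contributes to neither $W$ nor $H$. Two cases remain.

\emph{Case 1: $T_{j-s}=0$ for all $0\le s\le s_0$.} No earlier generation blocks the packet or interrupts the first burst of generation $j$, and that burst suffices for decoding. Hence $W=U\le n$ and $X=0$.

\emph{Case 2: $T_{j-s}\ge1$ for some $0\le s\le s_0$.} Lemma \ref{lem:space} with $s=1$ shows that $0\le F_j-\sigma=O(\Delta)$. If $s\le s_0$ and $T_{j-s}\ge1$, Lemma \ref{lem:queue} gives $\tau_{j-s}=F_{j-s}+dT_{j-s}+O(n\ell)$. By Lemma \ref{lem:space},
\[
\tau_{j-s}-\sigma=dT_{j-s}-s\mu+O(\Delta).
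\]
If instead $T_{j-s}=0$, then $\tau_{j-s}\le F_{j-s}$. The corresponding term of \eqref{eq:W} is then zero for $s\ge1$ and $O(\Delta)$ for $s=0$. So each term of \eqref{eq:W} is within $O(\Delta)$ of its counterpart in $X$, and the same holds for the maxima.

Together, the two cases prove the following.

\begin{thm}\label{thm:law}
Fix $\epsilon$ and $M$. There are $C$ and $d_0$ such that, for every $d\ge d_0$, every $k$ and $q$, every profile with $n\le d$, and every $j>d^2$,
\[
\Pr\big\{|W-X|>C\sqrt{nd}\,\ln^3d\big\}\le d^{-M}.
\]
The distribution of $X$ is $\Pr\{X\le x\}=\Pr\{\chi dT_j\le x\}\prod_{s\ge1}\Pr\{dT\le x+s\mu\}$ for $x\ge0$.
\end{thm}

Thus, when $n\ln^6d=o(d)$, the competition for the channel changes Proposition \ref{prop:ideal} in only one way on the scale of a round trip. The spacing $n$ between generations is replaced by $\mu$.

\section{Moments of the In-Order Delivery Delay}\label{sec:mom}

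Theorem \ref{thm:law} alone does not determine the mean, which can be far smaller than $\Delta$. We use the fact that Case 1 is exact. Fix an integer $m\ge1$, and apply Lemma \ref{lem:space} with $2(M+m+2)$ in place of $M$. Let $\mathcal B$ be the event that defines Case 2. Then
\[
\Pr\{\mathcal B\}\le\min\{1,(s_0+1)P_f\}\le C\ell\min\{1,\Lambda\}.
\]

\subsection{Outside $\mathcal G$}

Put $Z=\sup_{s\ge0}(3dT_{j-s}-s)^+$ and $H'=\max\{dT_j,H\}$. By Theorem \ref{thm:upper}, each of $W$, $U$, $X$ and $H'$ is at most $2Z+2d$. Lemma \ref{lem:burst} gives $\Pr\{Z>x\}\le Cd^2\lambda^{x/(3d)}$, so $\E[Z^{2m}]\le Cd^{2m+2}$. By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes $O(d^{-M-1})$ to the $m$th moment of each of these variables.

\subsection{On $\mathcal G$}

Here $Z\le3d\ell$ and $U\le(\ell+1)n=O(\Delta)$. The difference $W^m-U^m-X^m$ vanishes in Case 1 and is $O(\Delta(d\ell)^{m-1})$ in Case 2. Hence
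\begin{equation}\label{eq:m1}
\big|\E[W^m]-\E[U^m]-\E[X^m]\big|\le C\Delta(d\ell)^{m-1}\Pr\{\mathcal B\}+O(d^{-M-1}).
\end{equation}

To replace $X$ by $H$, note that $H\le X\le H'$ and that $(H'-\mu)^+$ has the same distribution as $H$. Since $H'=0$ in Case 1,
\begin{equation}\label{eq:m2}
0\le\E[X^m]-\E[H^m]\le\E\big[H'^m-((H'-\mu)^+)^m\big]\le C\mu(d\ell)^{m-1}\Pr\{\mathcal B\}+O(d^{-M-1}).
\end{equation}

\subsection{Size of the Error}

Suppose $\mu\le d/4$. At least $d/(4\mu)$ values of $s\ge1$ satisfy $s\mu\le d/2$, and $T_{j-s}\ge1$ for any one of them makes $H\ge d/2$. Therefore
\begin{equation}\label{eq:Hlow}
\E[H^m]\ge c\,d^m\min\{1,\Lambda\}.
\end{equation}
We also have $\E[U^m]\ge\epsilon$, since $U\ge1$ when the first packet is erased.

Suppose next that $n\ge Rk-2$ for a fixed $R>1/p$. The variable $V$ is stochastically at most a sum of independent geometric variables with success probabilities $p(1-q^{-l})$, $1\le l\le k$. This sum has mean $k/p+O(1)$, so the Chernoff bound gives $P_f=\Pr\{V>n\}\le Ce^{-cn}$, with constants that also depend on $R$. For $n\ge\sqrt d$, the errors in \eqref{eq:m1} and \eqref{eq:m2} then tend to zero. For $n<\sqrt d$, the bound \eqref{eq:Hlow} applies.

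Collecting these estimates gives our main result.

\begin{thm}\label{thm:mom}
Fix $\epsilon$, $m$ and $M$, and put $\zeta=\sqrt{n/d}\,(\ln d)^{m+3}$. There are $C$ and $d_0$ such that, for every $d\ge d_0$, every $k$ and $q$, every profile with $n\le d$, and every $j>d^2$,
\[
\big|\E[W^m]-\E[U^m]-\E[H^m]\big|\le C\zeta\,d^m\min\{1,\Lambda\}+d^{-M},
\]
where $H$ has the distribution \eqref{eq:H}. If $\zeta\le1$, then \eqref{eq:intro} holds. For fixed $R>1/p$,
\[
\frac{\E[W^m]}{\E[U^m]+\E[H^m]}\to1\qquad\text{as }d\to\infty,
\]
uniformly over all $k$, $q$ and profiles with $Rk-2\le n\le d$.
\end{thm}

\section{Coding Window Size and Efficiency}\label{sec:window}

In this section $\epsilon$, $q$, $m$ and $R>1/p$ are fixed, and constants may depend on all four. We take $j>d^2$ and let $d\to\infty$. We write $f\asymp g$ for $f=\Theta(g)$. A profile is \emph{$R$-linear} if $|n_l-Rl|\le2$ for all $l$. Define
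\[
q_0=\frac{(R-1)p}{\epsilon}>1,\qquad\rho=(\epsilon+p/q)^{n_1},\qquad a_m=\int_0^1(1/p-x)^m\,dx,
\]
and
\[
(I,\nu)=\begin{cases}
\Big(\ln\dfrac1{Rp}+(R-1)\ln\dfrac{R-1}{R\epsilon},\ \dfrac12\Big)&\text{if }q>q_0,\\[8pt]
\big(-\ln q-R\ln(\epsilon+p/q),\ 0\big)&\text{if }q\le q_0 .
\end{cases}
\]
As a function of $q$, the second expression for $I$ vanishes at $1$, increases strictly on $[1,q_0]$, and equals the first at $q_0$. In particular, $I>0$.

\begin{lem}\label{lem:tail}
For every profile, $\E[U^m]=a_mk^m+O(k^{m-1})$. For $R$-linear profiles, uniformly in $k\ge1$ and $r\ge1$,
\[
\Pr\{T\ge r\}\asymp k^{-\nu}e^{-Ik}\rho^r .
\]
\end{lem}
\begin{IEEEproof}
For $q=\infty$, $V$ is negative binomial with mean $k/p$. For finite $q$, the first packet received at deficit $l$ is useless with probability at most $q^{-l}$, and it then costs a further geometric time. By Minkowski's inequality, the total of these costs has bounded moments. Hence $\E[V]=k/p+O(1)$ and $\E|V-k/p|^s=O(k^{s/2})$ for each fixed $s$. The binomial expansion gives $\E[(V-i)^m\mid i]=(k/p-i)^m+O(k^{m-1})$. The event $\chi=0$ removes $O(p^ik^m)$ from this. Averaging over $i$ proves the first claim.

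\emph{The first burst.} Let $P_1\le P_f$ be the probability that the first burst leaves deficit exactly $1$. We show that $P_1\asymp P_f\asymp k^{-\nu}e^{-Ik}$. Since $P_1>0$, we may assume that $k$ is large.

Let $S$ be the number of packets received in the burst and $L$ the number of source packets lost. The deficit is $L$ minus the rank of a uniform $L\times(S-k+L)$ matrix. Put $g(s)=\min\{1,q^{k-1-s}\}$, which for $q=\infty$ is the indicator of $s\le k-1$. Exposing the rows one at a time shows that the deficit is positive with probability at most $2g(S)$. If $S\ge k-1$ and $L\ge1$, the first $L-1$ rows are independent with probability at least $\prod_{s\ge1}(1-2^{-s})>1/4$. The last row then lies in their span with probability $g(S)$. Thus
\[
\tfrac14\,\E[g(S);\,S\ge k-1,\ L\ge1]\le P_1\le P_f\le2\,\E[g(S)].
\]

Suppose $q>q_0$, and let $\pi_s=\Pr\{S=s\}$. The ratio $\pi_{s+1}/\pi_s$ decreases in $s$, and for $s=k+O(1)$ it tends to $q_0\in(1,q)$. So $\pi_sg(s)$ falls geometrically on both sides of $s=k-1$. As $S=k-1$ forces $L\ge1$, both bounds are of order $\pi_{k-1}$. Stirling's formula gives $\pi_{k-1}\asymp k^{-1/2}e^{-Ik}$.

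Suppose $q\le q_0$. We have $\E[g(S)]\le\E[q^{k-S}]=q^k(\epsilon+p/q)^n\asymp e^{-Ik}$. Weighting outcomes by $q^{k-S}$ makes receptions independent with probability $\tilde p=p/(p+q\epsilon)\ge1/R$. Under this law, $\{S\ge k\}$ has probability bounded away from zero by the central limit theorem, and $\{L=0\}$ has probability $\tilde p^k\to0$. So the lower bound is also of order $e^{-Ik}$.

\emph{Later bursts.} A burst at deficit $1$ fails with probability $\rho$, so $\Pr\{T\ge r\}\ge P_1\rho^{r-1}$. For the upper bound, a deficit $l$ is cleared by $l/p+O(1)$ packets on average, with variance $O(l)$. Since $n_l\ge Rl-2$, there is a constant $l_0$ such that a burst at any deficit $l>l_0$ fails with probability at most $\rho/2$. A burst at deficit $l\ge2$ makes no progress with probability $(\epsilon+pq^{-l})^{n_l}\le(\epsilon+p/q)\rho$.

The number of retransmissions at deficits above $1$ is therefore dominated by a sum of at most $l_0$ independent geometric variables, with tail ratios bounded away from $\rho$ from below. Adding the retransmissions at deficit $1$ gives $\Pr\{T\ge r\mid T\ge1\}=O(\rho^r)$.
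\end{IEEEproof}

\subsection{Delay as a Function of the Window Size}

Take an $R$-linear profile with $n\le d$, so that $\Lambda\asymp d\,k^{-1-\nu}e^{-Ik}$.

Suppose $\Lambda\ge1$. Then $k=O(\ln d)$. A union bound and Lemma \ref{lem:tail} give $\Pr\{H>dx\}\le C\Lambda\rho^x$. Keeping only the factors of \eqref{eq:H} with $s\mu\le d$ gives $\Pr\{H\le dx\}\le\exp(-c\Lambda\rho^x)$. Integrating both bounds shows that $\E[H]=d\log_{1/\rho}\Lambda+O(d)$.

Suppose $\Lambda\le1$, and put $\Sigma(x)=\sum_{s\ge1}\Pr\{dT-s\mu>x\}$. Then $\Sigma(0)\le d\,\E[T]/\mu=O(\Lambda)$. The Bonferroni inequalities give
\[
(1-\Sigma(0))\,\Sigma(x)\le\Pr\{H>x\}\le\Sigma(x).
\]
Comparing the sum over $s$ with an integral,
\[
0\le\frac{d^{m+1}\E[T^{m+1}]}{(m+1)\mu}-\int_0^\infty mx^{m-1}\Sigma(x)\,dx\le d^m\E[T^m].
\]
By Lemma \ref{lem:tail}, every fixed moment of $T$ is of order $P_f$, and so $\mu=n(1+O(P_f))$. For $n<\sqrt d$, these estimates and \eqref{eq:Hlow} determine $\E[H^m]$. For $n\ge\sqrt d$, both $\E[H^m]$ and $d^m\Lambda$ tend to zero. Theorem \ref{thm:mom} now yields the following.

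\begin{cor}\label{cor:shape}
Consider an $R$-linear profile with $n\le d$. If $\Lambda\ge1$, then $\E[W]=d\log_{1/\rho}\Lambda+O(d)$. If $\Lambda\le1$, then
\[
\E[W^m]=\E[U^m]+\Theta(d^m\Lambda)+o(1).
\]
If moreover $\Lambda\to0$, the middle term is $(1+o(1))\,d^{m+1}\E[T^{m+1}]/((m+1)n)$.
\end{cor}

\subsection{Choosing the Window Size}

Define
\[
\kappa_m=\frac{(m+1)\ln d-(m+\nu)\ln\ln d}{I},
\]
and write $\kappa=\kappa_m$. This value satisfies $d^{m+1}\kappa^{-1-\nu}e^{-I\kappa}\asymp\kappa^{m-1}$. For an $R$-linear profile with $k=\kappa+O(1)$, we thus have $d^m\Lambda\asymp\kappa^{m-1}$. Corollary \ref{cor:shape} and Lemma \ref{lem:tail} then give $\E[W^m]=a_m\kappa^m+O(\kappa^{m-1})$.

Now take any $k$ and any profile with $n\le Rk+2$. If $k\ge\kappa$ and $d$ is large, then $W\ge U$ gives
\[
\E[W^m]\ge k^{m-1}(a_mk-C)\ge a_m\kappa^m+\kappa^{m-1}\big(a_m(k-\kappa)-C\big).
\]
If $k=\kappa-s$ with $s>0$, we use the fact that $P_f=\Pr\{V>n\}$ is nonincreasing in $n$. Lemma \ref{lem:tail} therefore gives $P_f\ge ck^{-\nu}e^{-Ik}$, and so $d^m\Lambda\ge c\kappa^{m-1}e^{Is}$. By \eqref{eq:intro} and \eqref{eq:Hlow},
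\[
\E[W^m]\ge a_m\kappa^m-C\kappa^{m-1}(s+1)+c\min\{d^m,\ \kappa^{m-1}e^{Is}\}.
\]
Since $s\le\kappa=O(\ln d)$, the right side is at least $a_m\kappa^m+\kappa^{m-1}(s-C')$ for a constant $C'$. We have proved the following.

\begin{thm}\label{thm:opt}
Fix $\epsilon$, $q$, $m$ and $R>1/(1-\epsilon)$, and let $d$ be large and $j>d^2$. An $R$-linear profile with $k=\kappa_m+O(1)$ has
\[
\E[W^m]=a_m\kappa_m^m+O(\kappa_m^{m-1}).
\]
Every $k$ and every profile with $n\le Rk+2$ satisfy
\[
\E[W^m]\ge a_m\kappa_m^m+\kappa_m^{m-1}\big(c\,|k-\kappa_m|-C\big).
\]
In particular, for $n_l=\lceil Rl\rceil$, every generation size that minimizes $\E[W^m]$ is $\kappa_m+O(1)$.
\end{thm}

For an $R$-linear profile with $k=\kappa_1+O(1)$, we have $\Lambda\asymp1/d$. Corollary \ref{cor:shape} then gives
\[
\E[W]=\E[U]+\frac{d^2\,\E[T^2]}{2n}+o(1),\qquad\operatorname{Var}(W)\asymp d .
\]
So the upper bound in \eqref{eq:upper} is exact to within $o(1)$ slots near the optimum. The variance, however, is dominated by rare blocking events. With $k=\kappa_2+O(1)$, the mean is $\frac32+o(1)$ times its minimum, and the standard deviation is only $O(\ln d)$.

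\subsection{Rate-Delay Trade-Off}

A generation delivers $p\mu$ packets to the receiver on average, so the efficiency defined in \cite{clm} is $\eta=k/(p\mu)$. The constraint $\eta\ge1/(Rp)$ forces $n\le\mu\le Rk$, and the lower bound of Theorem \ref{thm:opt} applies. Conversely, the profile $n_l=\max\{l,\lfloor Rl\rfloor-1\}$ is $R$-linear. For large $k$ it has $\mu=n+O(nP_f)\le Rk$, so it meets the constraint. Since $a_1=\frac{1+\epsilon}{2(1-\epsilon)}$, we obtain the optimal trade-off of the scheme.

\begin{cor}\label{cor:trade}
Fix $\epsilon$, $q$ and $\eta_0\in(0,1)$, and set $R=1/(\eta_0p)$. As $d\to\infty$, the least mean delay over all generation sizes and profiles with efficiency at least $\eta_0$ is
\[
\E[D]=t_p+t_s\left(\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\ln d-\frac{1+\nu}{2}\ln\ln d}{I}+O(1)\right).
\]
\end{cor}

A fixed field with $q>q_0$ therefore costs only $O(1)$ slots compared with the ideal code. A field with $q<q_0$ increases the coefficient of $\ln d$.

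\subsection{Comparison with the Earlier Bound}

Take $q=\infty$, an $R$-linear profile and $k=\kappa_1+O(1)$. The bound in \cite[Theorem 4]{clm} averages four expressions over the number of rounds $y$ of the current generation and the largest number of rounds $z$ among $\lceil d/n\rceil-1$ earlier ones. The expression for $y=z=1$ is at most $t_p+t_s(k+3)/2$. Each of the others is at most $t_p+2dt_s(\max\{y,z\}-1)$. The average of $\max\{y,z\}-1$ is at most $\lceil d/n\rceil\E[T]=O(1/d)$.

The earlier bound is thus at most $t_p+t_s(k/2+O(1))$. By Theorem \ref{thm:opt}, the true mean is
\[
t_p+t_s\left(\frac{1+\epsilon}{1-\epsilon}\cdot\frac k2+O(1)\right).
\]
The delay beyond propagation exceeds that bound by at least the factor $\frac{1+\epsilon}{1-\epsilon}-o(1)$, which is unbounded as $\epsilon$ approaches $1$.

\section{Conclusion}\label{sec:concl}

We replaced the lower bounds of \cite{clm} by asymptotically exact expressions for every fixed moment of the in-order delay, in a model where retransmissions use the channel. For fixed redundancy above $1/(1-\epsilon)$, they give the best generation size to within a constant. Its logarithmic growth explains the weak dependence on the $BDP$ observed numerically in \cite{clm}.

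Apart from Proposition \ref{prop:ideal} and Theorem \ref{thm:upper}, the delay results are asymptotic, and we have not optimized their constants or tested them numerically. We do not obtain sharp formulas when $n$ is comparable to $d$ and the redundancy is at most $1/(1-\epsilon)$. That regime, correlated erasures and lost feedback remain open.

\end{document}
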